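# Small and Faithful Motifs: How Many Abstract Concepts Does a Relational Database Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure learners for lifted graphical models group the entities of a database into *abstract concepts* and search for formulae along the paths of the resulting *structural motif*. We ask how many concepts are needed for random walks on the motif to produce nearly the same path signatures as random walks on the database. For $q$ predicates, walks of length $L$ and total variation error $\varepsilon$, the worst-case answer is
$$\exp\big(\tilde\Theta(L^2\ln^2 q/\varepsilon^2)\big).$$
The upper bound holds regardless of the size, density or mixing time of the database.

We first show that grouping entities by path-symmetry, as current motif finders do, can require $\exp(\Omega(q^L))$ concepts. We then give an algorithm that finds a motif with $\exp(\mathrm{poly}(L,\ln q,1/\varepsilon))$ concepts from polynomially many walks per entity. Our main result is a multiscale construction with the near-optimal size above, together with a lower bound for $q,L\ge4$ and $q^{-L/40}\le\varepsilon\le1/72$. In particular, a motif may need more concepts than any fixed power of the number of signatures it has to reproduce.

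## 1 Introduction

**Motivation** The structure learner LSM (Kok and Domingos 2010) and the motif finder PRISM (Feldstein, Phillips, and Tsamoura 2023) view a database as a labelled hypergraph. They run random walks from a source node, merge nodes that are reached by similar label sequences, and join the merged sets into a motif. Candidate clauses come from paths in the motif. This is useful when the motif is small and its paths represent those of the data.

These two requirements pull in opposite directions. A walk on the motif may enter a concept through one entity and leave through another. It can therefore lose a dependence between the beginning and the end of a path, which is the kind of dependence that a clause expresses.

**Problem** Feldstein et al. control the statistical error of each decision to merge nodes. This leaves open how much merging is possible. We call a motif *faithful* if it approximately preserves the distribution of path signatures, and ask: *how many concepts does a faithful motif need?*

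There are $q^L$ signatures of length $L$, which suggests two guesses. A prefix tree with $O(q^L)$ states can generate any distribution over them, so perhaps about $q^L$ concepts suffice. On the other hand, nodes can have $\exp(\Omega(q^L))$ substantially different path distributions, so perhaps that many are needed. Both guesses are wrong.

**Contributions** Section 2 shows that even approximate path-symmetry can force a doubly exponential number of concepts (Theorem 1). Section 3 gives a sampling algorithm that avoids this cost (Theorem 2). Section 4 determines the logarithm of the optimal number of concepts up to a factor $O(\ln^4(L/\varepsilon))$, and up to a constant factor for fixed $L$ (Theorems 3 and 4).

The main difficulty is the dependence on $L$. One step through a merged concept can already require $\exp(\Omega(L^2\ln^2q/\varepsilon^2))$ concepts, and the motif makes an error at every step. We show that controlling all $L$ steps costs only logarithmic factors more in the exponent. All proofs are in the Appendix.

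## 2 Preliminaries

Let $\mathcal H=(V,E)$ be a finite hypergraph whose hyperedges have at least two nodes and carry labels from a set $\Sigma$ of size $q\ge2$. (A unary atom can be stored with a dummy second argument.) A ***random walk*** chooses an incident hyperedge uniformly, and then a different node of that hyperedge uniformly. We write $M_a(u,v)$ for the probability of moving from $u$ to $v$ with label $a$. Our upper bounds hold for any labelled Markov chain with $M_a(v,v)=0$.

Fix a source $v_i$, a length $L\ge2$ and $0<\varepsilon\le1/2$, and discard the nodes that are unreachable from $v_i$. The ***signature*** of a walk is its sequence of labels. The ***signature law*** $P$ is the distribution of the signature of an $L$-step walk from $v_i$. We write $d$ for total variation distance and measure information in nats.

With $\gamma=1-1/L$, the ***weight*** of a node is
$$\mu(v)=\frac1L\sum_{t\ge0}\gamma^t\,\Pr[\text{the walk from }v_i\text{ is at }v\text{ after }t\text{ steps}].$$
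This is the frequency with which $v$ is visited by walks that restart at $v_i$ every $L$ steps on average.

**Definition 1 (Motif).** Let $Z$ be a partition of $V$, whose cells we call ***concepts***. The ***motif*** of $Z$ is the labelled chain
$$M^Z_a(C,C')=\frac1{\mu(C)}\sum_{u\in C,\ v\in C'}\mu(u)M_a(u,v),$$
started at the concept containing $v_i$. Its signature law is $P^Z$.

Thus each link of the motif is weighted by how often the walks use it.

**Definition 2 (Faithfulness).** The motif is ***$\varepsilon$-faithful*** if $d(P,P^Z)\le\varepsilon$. We denote by $K(L,q,\varepsilon)$ the least $K$ such that every hypergraph with at most $q$ labels has, for every source, an $\varepsilon$-faithful motif with at most $K$ concepts.

A faithful motif preserves, within $\varepsilon$, the probability of every property of the first $L$ labels.

### 2.1 Example of a Motif: Path-Symmetric Concepts

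The ***$L$-path distribution*** $P^L_{i,j}$ is the probability distribution of the signatures of length at most $L$ by which the walk reaches $v_j$. Feldstein et al. call $v_j$ and $v_k$ ***path-symmetric*** if $P^L_{i,j}=P^L_{i,k}$, and take path-symmetric sets as concepts. Such concepts can be very numerous even when equality is relaxed.

**Theorem 1 (Cost of Path-Symmetry).** *For all $q,L\ge2$ there are a labelled graph and a source $v_i$ with the following property. Every partition in which $d(P^L_{i,j},P^L_{i,k})\le1/4$ whenever $v_j$ and $v_k$ share a concept has at least $\exp(\lfloor q^L/2\rfloor/8)$ concepts.*

## 3 Faithful Motif Finding

**Motivation** The members of a concept need not resemble one another. It is enough that, within a concept, the labels seen before a node say little about the labels seen after it. The earlier labels have entropy $O(L\ln q)$. If we repeatedly sample continuations from a node, most samples therefore reveal little about the earlier labels that the previous samples have not already revealed. This suggests naming a concept by a short list of samples.

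> **Algorithm 1: SignatureLists**
>
> **Input:** $\mathcal H$ and $v_i$. **Parameters:** $L$, $\varepsilon$, $k$.
>
> 1. Compute $\mu$ and a threshold $\tau$ (specified in Appendices A.2 and A.3).
> 2. Make each node with $\mu(v)>\tau$ a concept of its own.
> 3. For each other node $v$, independently draw $g$ uniformly from $\{0,\dots,k-1\}$. Run $g$ walks of length $2L$ from $v$ and record the ordered list of their signatures.
> 4. Put nodes with identical lists in the same concept.

**Theorem 2 (Few Random Walks).** *For a suitable $k=O(L^3\ln q/\varepsilon^2)$, Algorithm 1 returns a partition $Z$ with $\exp(O(L^4\ln^2q/\varepsilon^2))$ concepts and $\mathbb E\,d(P,P^Z)\le\varepsilon$.*

**Usage** Algorithm 1 does not estimate any path distribution. For comparison, Theorem 1 of Feldstein et al. prescribes on the order of $q^LL\ln q/\varepsilon^2$ walks per node to estimate all path probabilities under a Zipf assumption. Their implementation lowers this number by targeting the three most frequent signatures. Theorem 2 has a different goal, the signature law of the motif, and covers all signatures with no assumption on their frequencies.

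## 4 Motifs of Near-Optimal Size

### 4.1 Using Fewer Concepts

**Motivation** Algorithm 1 pays $\Theta(L\ln q)$ nats for each stored signature and requires error $O(\varepsilon/L)$ at each step. Both costs can be reduced by looking at walks that have already been partly coarsened.

Suppose that after each step, with probability $p$, the current node is replaced by a random member of its concept. We show that the signature of such a walk, however long, carries only $O(\ln q/p)$ nats about its starting node beyond that node's concept. Frequent replacement creates more opportunities for error, but it also leaves less information to preserve. The two effects cancel.

**Construction** We raise the replacement probability from about $1/L$ to $1$ in $O(\ln L)$ stages. Each stage refines the previous partition by minimising a trade-off between its size and the information it omits about the previous stage's walks. At the end, each node takes its concept from a randomly chosen stage.

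**Theorem 3 (Small Faithful Motifs).** *For all $q,L\ge2$ and $0<\varepsilon\le1/2$,*
$$\ln K(L,q,\varepsilon)=O\Big(\frac{L^2\ln^2q}{\varepsilon^2}\,\ln^4\frac L\varepsilon\Big).$$

**Remark 1.** The proof works with stationary chains. It gives the same bound for aggregating the states of any finite stationary labelled Markov chain without self-loops, with the stationary distribution as weights. For a graph and a degree-proportional random source, the motif is then the multigraph obtained by contracting each concept.

### 4.2 A Matching Lower Bound

**Theorem 4 (Large Motifs Are Necessary).** *There is an absolute constant $c>0$ such that, for $q,L\ge4$ and $q^{-L/40}\le\varepsilon\le1/72$,*
$$\ln K(L,q,\varepsilon)\ge c\,\frac{L^2\ln^2q}{\varepsilon^2}.$$
*The bound is witnessed by connected simple undirected graphs.*

In this range, Theorems 2–4 determine $\ln K$ up to a factor $O(\min\{L^2,\ln^4(L/\varepsilon)\})$. At fixed small error, $K$ is quasi-polynomial in the number $q^L$ of signatures, and no polynomial bound holds.

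## 5 Extended Example

Consider a database with one entity for every $m\times m$ table of bits, and suppose for simplicity that walks only move forward. A walk first spells out a column index and the contents of that column. It then moves to a random table with that column. Finally, it spells out the index and contents of a random row of the table. With a fixed set of predicates, this takes $L=O(m)$ steps.

The database obeys a simple rule: *the column and the row agree where they cross*. On a motif, the column and the row can come from different tables of the same concept. For the rule to hold with high probability, two random tables of a concept must agree in almost every cell. This requires $\exp(\Omega(m^2))$ concepts, although there are only $\exp(O(m))$ signatures. The proof of Theorem 4 weakens the agreement to a correlation of order $\varepsilon$, which allows each cell to hold about $1/\varepsilon^2$ relevant bits.

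Now give each entity two independent tables, one for reading columns and one for reading rows. Path-symmetry still distinguishes $2^{m^2}$ kinds of entity. Yet merging them all leaves the signature law unchanged, because their differences carry no dependence from one half of a path to the other.

## 6 Related Work

**Motif finding** Structural motifs were introduced by Kok and Domingos (2010). Feldstein et al. (2023) supplied sample sizes, hypothesis tests and faster clustering. Neither work bounds the size of a motif in terms of the error in its signature law.

**Markov chain aggregation** Bisimulation (Larsen and Skou 1991) preserves signature laws exactly. Bian and Abate (2017) proved a tight finite-horizon error bound for a given approximate bisimulation. Deng, Mehta, and Meyn (2011) and Geiger et al. (2015) seek good aggregations of a prescribed size under information-theoretic costs; see Geiger (2022) for a survey. Our weighted quotient, and its description by resampling within cells, are standard in that literature. We know of no earlier bounds comparable to Theorems 3 and 4 on the worst-case number of cells.

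**Conditioning and regularity** The chain-rule argument behind Theorem 2 is the pinning technique of Montanari (2008) and Raghavendra and Tan (2012). Refining a partition until an information measure stabilises underlies Tao's (2006) proof of the regularity lemma. Unlike weak regularity (Frieze and Kannan 1999), our results need no density assumption. The objective in Lemma 5 is a variant of the deterministic information bottleneck (Strouse and Schwab 2017), and we analyse it with the strong functional representation lemma of Li and El Gamal (2018). The improvement from $L^4$ to nearly $L^2$ comes from combining it across scales with Lemma 4.

**Lower bounds** Exponents of the form $\ln^2(\text{alphabet size})/\varepsilon^2$ also arise for free games (Brandão and Harrow 2013; Aaronson, Impagliazzo, and Moshkovitz 2014). Our crossing rows and columns are in the spirit of the latter paper's birthday repetition. The cells of our tables follow Aaronson's (2010) forrelation distribution.

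## 7 Conclusion

Every database has a faithful motif whose size is quasi-polynomial in the number of path signatures, and some databases need one that large. Path-symmetry can cost far more.

These are worst-case results, and we make no claim about performance on benchmarks. Theorem 3 is an existence result, and our efficient algorithm achieves only the exponent $L^4$. It remains open to find motifs of near-optimal size efficiently, to remove the logarithmic factors, and to allow self-loops.

## A Proofs

### A.1 Proof of Theorem 1 (Cost of Path-Symmetry)

Put $n=\lfloor q^L/2\rfloor$ and fix $2n$ words of length $L$. For each word, attach to $v_i$ a separate path spelling its first $L-1$ letters. Add a node for each $n$-element set of these words. Join the end of each word's path to every set containing that word, by an edge labelled with the word's last letter.

The set nodes are at distance $L$ from $v_i$, and all $L$-step paths to them are equally likely. So the path distribution of a set $X$ is uniform on $X$, and two sets have distance $1-|X\cap X'|/n$. By Hoeffding's inequality for sampling without replacement, at most a fraction $e^{-n/8}$ of all sets meet a given set in $3n/4$ or more words. Each concept therefore contains at most this fraction of the set nodes. ∎

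### A.2 Tools for the Upper Bounds

Add a restart label $*$, and put
$$\tilde M_a=\gamma M_a\quad(a\in\Sigma),\qquad \tilde M_*(u,v)=\tfrac1L\mathbf 1[v=v_i].$$
This chain has stationary distribution $\mu$. Its only self-loop is at $v_i$, and $\mu(v_i)\ge1/L$. In A.2–A.4 we write
$$T=2L,\qquad \kappa=\ln(q+1)\ge1,\qquad h=T\kappa .$$

A *shuffle* is a stochastic matrix $S$ on $V$ with $\mu S=\mu$. It defines a stationary process as follows. Draw $X_0\sim\mu$. Obtain $(a_t,Y_t)$ from $X_{t-1}$ by a step of $\tilde M$, and then obtain $X_t$ from $Y_t$ by $S$. The first $T$ labels have law
$$Q_S(a_1\cdots a_T)=\mu\,\tilde M_{a_1}S\,\tilde M_{a_2}S\cdots S\,\tilde M_{a_T}\mathbf 1 .$$
Put $Q=Q_{\mathrm{Id}}$. Coupling two such processes until they first differ gives
$$d(Q_S,Q_{S'})\le T\sum_u\mu(u)\,d\big(S(u,\cdot),S'(u,\cdot)\big).\tag{1}$$

A *channel* assigns to each node a distribution on a finite set. The *past channel* of $S$ of length $t$ is the law of $a_1\cdots a_t$ given $Y_t$. The *future channel* is the law of $a_1\cdots a_t$ given $X_0$. When channels appear as random variables, they are applied conditionally independently to a single node $X\sim\mu$.

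A *soft partition* is a channel $W$ whose outputs are called classes. Class $c$ has mass $m_c=\sum_v\mu(v)W(c|v)$, and we ignore classes of mass zero. The associated shuffle is
$$S_W(u,v)=\sum_cW(c|u)\,\frac{\mu(v)W(c|v)}{m_c}.$$
Ordinary partitions are the deterministic case. For channels $A$ and $B$, put
$$\Delta_W(A,B)=\sum_cm_c\,d\big(\mathrm{law}(A,B\mid c),\ \mathrm{law}(A\mid c)\otimes\mathrm{law}(B\mid c)\big).$$
Post-processing $B$ cannot increase this quantity. By Pinsker's and Jensen's inequalities,
$$\Delta_W(A,B)\le\sum_cm_c\sqrt{I(A;B\mid W=c)/2}\le\sqrt{I(A;B\mid W)/2}.\tag{2}$$

**Lemma 1 (Restarts).** *Every partition $Z$ satisfies $d(P,P^Z)\le6\,d(Q,Q_{S_Z})$.*

*Proof.* $Q_{S_Z}$ is the label law of the motif with restarts, begun at a concept drawn according to its weight. Under both $Q$ and $Q_{S_Z}$, restarts occur independently with probability $1/L$.

Map a word to the $L$ letters after its first $*$, provided that this $*$ is among the first $L$ letters and the next $L$ letters contain no $*$. Otherwise report failure. Under both laws the success probability is $(1-\gamma^L)\gamma^L\ge3/16$, since $1/4\le\gamma^L\le1/e$. Given success, the output has law $P$ and $P^Z$ respectively. ∎

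**Lemma 2 (Hybrids).** *Let $S,S'$ be shuffles with $S-S'=p(S_W-\mathrm{Id})$, where $p\ge0$. Let $A_t$ be the past channel of $S$ of length $t$, and let $B$ be the future channel of $S'$ of length $T$. Then*
$$d(Q_S,Q_{S'})\le p\sum_{t=1}^{T-1}\Delta_W(A_t,B).$$

*Proof.* By telescoping,
$$(Q_S-Q_{S'})(a_1\cdots a_T)=p\sum_{t=1}^{T-1}\big(\mu\tilde M_{a_1}S\cdots S\tilde M_{a_t}\big)(S_W-\mathrm{Id})\big(\tilde M_{a_{t+1}}S'\cdots S'\tilde M_{a_T}\mathbf 1\big).$$
At a node $v$, the row vector equals $\mu(v)\Pr[A_t=a_1\cdots a_t\mid v]$. The column vector equals $\Pr[B'=a_{t+1}\cdots a_T\mid v]$, where $B'$ is the prefix of $B$ of length $T-t$.

Placing $\mathrm{Id}$ between the two vectors gives the joint law of $(A_t,B')$. Placing $S_W$ between them gives $\sum_cm_c\,\mathrm{law}(A_t|c)\otimes\mathrm{law}(B'|c)$. These laws are at distance at most $\Delta_W(A_t,B')\le\Delta_W(A_t,B)$. ∎

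**Lemma 3 (Rounding).** *Given an integer $K_0\ge1$ and $0<\delta<1$, one can compute from $\mu$ a threshold $\tau$ with*
$$\ln(1/\tau)\le\ln K_0+O\big(h+(T/\delta)\ln(T/\delta)\big)$$
*for which the following holds. Put $U=\{v:\mu(v)\le\tau\}$. Let $W$ be any soft partition that gives each node outside $U$ its own class and uses at most $K_0$ further classes on $U$. Obtain $Z$ by drawing the class of each node independently from $W$. Then $Z$ has at most $K_0+1/\tau$ cells, and $\mathbb E\,d(Q_{S_Z},Q_{S_W})\le\delta$.*

*Proof.* Put $\eta=\delta/10$, $\Gamma=T^2/\eta$ and $\tau_0=\eta^2/(4T^2K_0e^{2h})$. For some $1\le j\le\lceil T/\eta\rceil$, the nodes with weights in $(\tau_0\Gamma^{-j},\tau_0\Gamma^{1-j}]$ have total weight at most $\eta/T$. Take $\tau=\tau_0\Gamma^{-j}$. The two size bounds follow. Also $v_i\notin U$, so no node of $U$ has a self-loop.

*Step 1: repetitions are rare.* In the process of $S_W$, let $c_t$ be the class drawn between $Y_t$ and $X_t$. Call a trajectory *bad* if a node of $U$ occurs twice in the list $Y_1,X_1,\dots,Y_{T-1},X_{T-1}$. We bound the probability that a repetition occurs at $X_t$ or at $Y_{t+1}$.

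Suppose $Y_t\in U$. Given the history through $c_t$, the law of $X_t$ is pointwise at most $\mu/m_{c_t}$. By stationarity, so is the law of $Y_{t+1}$. Each of the two therefore equals a node of $U$ listed before $X_t$ with probability at most $2T\tau/m_{c_t}$. Moreover $Y_{t+1}\ne X_t$. Since $c_t$ equals $c$ with probability $m_c$,
$$\mathbb E\big[\mathbf 1[Y_t\in U]/m_{c_t}\big]\le K_0.\tag{3}$$

Suppose instead $Y_t\notin U$, so that $X_t=Y_t$. Outside an event of probability $\eta/T$ we have $\mu(X_t)>\Gamma\tau$. By stationarity, the probability of then stepping to a given $v\in U$ is at most $\mu(v)/\mu(X_t)\le1/\Gamma$.

Summing over $t$,
$$\Pr[\text{bad}]\le T\big(4TK_0\tau+\eta/T+2T/\Gamma\big)=4T^2K_0\tau+3\eta .$$

*Step 2: the mean is close.* Fix a trajectory $\omega$ of nodes, labels and classes that has positive probability and is not bad. Its probability under $S_Z$ is obtained from its probability under $S_W$ by replacing, for each $t$ with $Y_t\in U$,
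$$\frac{W(c_t|Y_t)\,W(c_t|X_t)}{m_{c_t}}\qquad\text{by}\qquad\frac{\mathbf 1[Z(Y_t)=Z(X_t)=c_t]}{\mu(Z^{-1}(c_t))}.$$
The nodes involved are distinct, so all the indicators hold with probability equal to the product of the numerators on the left. Given that they hold, class $c$ has expected weight at most $m_c+2T\tau$. A product of reciprocals of positive variables is convex, so Jensen's inequality gives
$$\mathbb E\Pr\nolimits_{S_Z}[\omega]\ \ge\ \Pr\nolimits_{S_W}[\omega]\prod_{t:Y_t\in U}\frac{m_{c_t}}{m_{c_t}+2T\tau}\ \ge\ \Pr\nolimits_{S_W}[\omega]\Big(1-\sum_{t:Y_t\in U}\frac{2T\tau}{m_{c_t}}\Big).$$
Together with (3) and Step 1, this yields $d(\mathbb EQ_{S_Z},Q_{S_W})\le6T^2K_0\tau+3\eta\le9\eta$.

*Step 3: concentration.* By (1), splitting a node $v$ off as a singleton changes $Q_{S_Z}$ by at most $2T\mu(v)$. Changing its class therefore changes $Q_{S_Z}$ by at most $4T\mu(v)$. By the Efron–Stein inequality, each $Q_{S_Z}(\sigma)$ has variance at most $8T^2\sum_{v\in U}\mu(v)^2\le8T^2\tau$. There are $e^h$ words $\sigma$, so
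$$\mathbb E\,d(Q_{S_Z},\mathbb EQ_{S_Z})\le\tfrac12e^h\sqrt{8T^2\tau}\le\eta .$$
Adding the bound of Step 2 completes the proof. ∎

### A.3 Proof of Theorem 2 (Few Random Walks)

Put $\delta=\varepsilon/12$, $k=\lceil T^2h/\delta^2\rceil$ and $K_0=q^{Tk}$, which bounds the number of lists. Take $\tau$ and $U$ from Lemma 3. Let $W$ be the soft partition from which Algorithm 1 draws each node's concept.

Let $B$ be the signature of a $T$-step walk from $X$ without restarts, and let $B_1,\dots,B_k$ be conditionally independent copies of it. For any channel $A$ with at most $e^h$ outputs, the chain rule gives
$$I(A;B\mid W,X\in U)=\frac1k\sum_{g=0}^{k-1}I(A;B_{g+1}\mid B_1,\dots,B_g,X\in U)\le\frac hk .$$
Outside $U$ the class determines $X$, so the conditional information is zero. By (2), $\Delta_W(A,B)\le\sqrt{h/2k}\le\delta/T$.

The future channel of $\mathrm{Id}$ is a post-processing of $B$: cut $B$ at an independent first restart and continue from $v_i$. Lemma 2 with $S=S_W$, $S'=\mathrm{Id}$ and $p=1$ thus gives $d(Q_{S_W},Q)\le\delta$. Lemmas 3 and 1 give $\mathbb E\,d(P,P^Z)\le12\delta=\varepsilon$. Finally, $\ln(K_0+1/\tau)=O(L^4\ln^2q/\varepsilon^2)$. ∎

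### A.4 Proof of Theorem 3 (Small Faithful Motifs)

We use two lemmas. The first bounds the information that a partly coarsened walk retains. The second turns such bounds into approximate independence.

**Lemma 4 (Forgetting).** *Let $S=pS_Z+(1-p)S'$, where $Z$ is a partition, $S'$ is a shuffle and $0<p\le1$. Every past or future channel $A$ of $S$, of any length, satisfies $I(A;X\mid Z)\le\kappa/p$.*

*Proof.* In the process of $S$, put $A_t=a_1\cdots a_t$ and
$$u_t=I(A_t;Y_t),\qquad \lambda_t=I(A_t;Y_t\mid Z(Y_t))=u_t-I(A_t;Z(Y_t)).$$
Mutual information is convex in the channel, and $S_Z$ depends on its input only through the input's cell. By data processing,
$$I(A_t;X_t)\le p\,I(A_t;Z(Y_t))+(1-p)u_t=u_t-p\lambda_t .$$
One more label adds at most $\kappa$ nats, so
$$u_{t+1}\le\kappa+I(A_t;Y_{t+1})\le\kappa+I(A_t;X_t)\le\kappa+u_t-p\lambda_t .$$
As $u_1\le\kappa$ and $u_{N+1}\ge0$, we get $p\sum_{t=1}^N\lambda_t\le(N+1)\kappa$ for every $N$.

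By stationarity, dropping the first letter of the past channel of length $t+1$ gives the past channel of length $t$. Hence $\lambda_t$ is nondecreasing, and letting $N\to\infty$ shows that $p\lambda_t\le\kappa$ for all $t$.

For future channels, apply the same argument to the time-reversed process. Its shuffle has the same form, since $S_Z$ is its own time reversal. ∎

We need the following result (Li and El Gamal 2018, Theorem 1 and equation (1)). For finite random variables $X,A$, there are a variable $\rho$ independent of $X$ and a function $f$ such that $(X,f(X,\rho))$ has the law of $(X,A)$ and, in bits,
$$H(f(X,\rho)\mid\rho)\le I(A;X)+\log_2(I(A;X)+1)+4.$$
In nats, this implies
$$H(f(X,\rho)\mid\rho)\le3\,(I(A;X)+1).\tag{4}$$

We also need an elementary estimate. If a distribution $(p_y)$ has at most $e^h$ atoms and $0<u\le1/(2h+2)$, then
$$\sum_yp_y^{1-u}\le1+u\,(2H(p)+1).\tag{5}$$
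Indeed, if $p_y\ge e^{-1/u}$ then $p_y^{-u}\le1+2u\ln(1/p_y)$. The remaining atoms contribute at most $e^{h+1-1/u}\le e^{-1/(2u)}\le u$.

**Lemma 5 (Decoupling).** *Let $0<s\le1/(4h+4)$, let $Z'$ be a partition, and let $B$ be a channel with at most $e^h$ outputs. There is a refinement $Z$ of $Z'$ such that:*

*(i) every cell $C'$ of $Z'$ satisfies $\sum_{C\in Z,\,C\subseteq C'}\mu(C)^{1-s}\le\sqrt{T+1}\,\mu(C')^{1-s}$;*

*(ii) every channel $A$ with at most $e^h$ outputs satisfies*
$$\Delta_Z(A,B)^2\le7s\,\big(I(A;X\mid Z)+1\big)\big(I(B;X\mid Z')+\kappa\big).$$

Part (ii) holds for all $A$ at once, so we may later choose $A$ depending on $Z$.

*Proof.* For a nonempty set $C$, put $\beta(C)=I(B;X\mid X\in C)+\kappa$. This lies between $\kappa$ and $(T+1)\kappa$. Among the refinements of $Z'$, choose $Z$ to minimise
$$\sum_{C\in Z}\mu(C)^{1-s}\sqrt{\beta(C)}.$$
Comparing with the partition that leaves $C'$ unsplit proves (i).

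For (ii), fix a cell $C$ of $Z$ and condition throughout on $X\in C$. Put $\alpha(C)=I(A;X\mid X\in C)$. Represent $A$ as $f(X,\rho)$ satisfying (4), with $\rho$ independent of $(X,B)$.

Each value $r$ of $\rho$ splits $C$ into the level sets $C_y$ of $f(\cdot,r)$. Put
$$p_y=\mu(C_y)/\mu(C),\qquad g_r=I(B;f(X,r)),\qquad N_r=\sum_yp_y^{1-2s}\ge1 .$$
The chain rule gives $\sum_yp_y\beta(C_y)=\beta(C)-g_r$. This split cannot lower the objective. Hence, by Cauchy–Schwarz,
$$\beta(C)\le\Big(\sum_yp_y^{1-s}\sqrt{\beta(C_y)}\Big)^2\le N_r\,\big(\beta(C)-g_r\big).$$
Rearranging and applying (5) with $u=2s$,
$$g_r\le\beta(C)(N_r-1)\le2s\,\beta(C)\big(2H(f(X,r))+1\big).$$
Since $\rho$ is independent of $B$, the average of $g_r$ over $r$ is $I(B;A,\rho)\ge I(B;A)$. Using (4), we obtain
$$I(A;B\mid X\in C)\le14s\,\beta(C)\,(\alpha(C)+1).$$

Now remove the conditioning. The first inequality in (2) and Cauchy–Schwarz give
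$$\Delta_Z(A,B)^2\le7s\Big(\sum_C\mu(C)(\alpha(C)+1)\Big)\Big(\sum_C\mu(C)\beta(C)\Big).$$
The two sums equal $I(A;X\mid Z)+1$ and $I(B;X\mid Z)+\kappa$. Finally, $I(B;X\mid Z)\le I(B;X\mid Z')$ because $Z$ refines $Z'$. ∎

*Proof of Theorem 3.* Put
$$\delta=\frac\varepsilon{18},\qquad R=\lceil\log_2(T+1)\rceil,\qquad p_r=\frac{2^{r-1}}{2^R-1}\quad(1\le r\le R),\qquad s=\Big(\frac\delta{7Rh}\Big)^2 .$$
Then $\sum_rp_r=1$, $p_1\le1/T$ and $s\le1/(4h+4)$. Define $\theta$ by $\theta^s(T+1)^{R/2}=\delta/T$, and put $K_0=\lceil R/\theta\rceil+1$. Take $\tau$ and $U$ from Lemma 3.

*The stages.* Let $Z_0$ consist of $U$ (if nonempty) and the singletons outside it, and let $S_0=\mathrm{Id}$. For $r=1,\dots,R$, let $B_r$ be the future channel of $S_{r-1}$ of length $T$. Obtain $Z_r$ by applying Lemma 5 to $Z_{r-1}$ and $B_r$, and put
$$S_r=S_{r-1}+p_r\,(S_{Z_r}-\mathrm{Id}).$$
Each $S_r$ is a convex combination of $\mathrm{Id},S_{Z_1},\dots,S_{Z_r}$, and so is a shuffle.

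*The error of one stage.* For $r\ge2$, Lemma 4 applied to $S_{r-1}$ gives
$$I(B_r;X\mid Z_{r-1})\le\kappa/p_{r-1}=2\kappa/p_r .$$
The bound $2\kappa/p_r$ also holds for $r=1$, since this information is at most $h\le\kappa/p_1$. Lemma 4 applied to $S_r$ gives $I(A;X\mid Z_r)\le\kappa/p_r$ for each past channel $A$ of $S_r$. For such channels of length at most $T$, Lemma 5(ii) therefore yields
$$\Delta_{Z_r}(A,B_r)\le\sqrt{7s\cdot\frac{2\kappa}{p_r}\cdot\frac{3\kappa}{p_r}}\le\frac{7\kappa\sqrt s}{p_r}.$$
When we apply Lemma 2, the factor $p_r$ cancels:
$$d(Q_{S_r},Q_{S_{r-1}})\le p_r\,T\cdot\frac{7\kappa\sqrt s}{p_r}=7h\sqrt s=\frac\delta R .$$
Summing over the stages gives $d(Q_{S_R},Q)\le\delta$.

*The number of classes.* Let $W$ send $v\in U$ to the class $(r,Z_r(v))$ with probability $p_r$, and give every other node its own class. Then $S_W=\sum_rp_rS_{Z_r}=S_R$. By Lemma 5(i) and induction, for each $r$,
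$$\sum_{C\in Z_r,\ C\subseteq U}\mu(C)^{1-s}\le(T+1)^{R/2}.$$
Among these cells, those of weight below $\theta$ thus have total weight at most $\theta^s(T+1)^{R/2}=\delta/T$.

Merge all classes $(r,C)$ with $\mu(C)<\theta$ into one, and call the result $W'$. It uses at most $K_0$ classes on $U$. The two shuffles differ only when a merged class is drawn, so (1) gives $d(Q_{S_{W'}},Q_{S_W})\le\delta$.

By Lemma 3, some partition $Z$ with at most $K_0+1/\tau$ cells has $d(Q_{S_Z},Q_{S_{W'}})\le\delta$. By Lemma 1, $d(P,P^Z)\le18\delta=\varepsilon$. Finally,
$$\ln\frac1\theta=\frac1s\Big(\frac R2\ln(T+1)+\ln\frac T\delta\Big)=O\Big(\frac{h^2}{\varepsilon^2}\ln^4\frac L\varepsilon\Big),$$
and $\ln(K_0+1/\tau)$ obeys the same bound. ∎

### A.5 Proof of Theorem 4 (Large Motifs Are Necessary)

Put $m=\lceil L\ln q/40\rceil$. Let $n$ be the largest power of $4$ with $\sqrt n\le1/(72\varepsilon)$, so that $\sqrt n>1/(144\varepsilon)$. We construct a graph for which every $\varepsilon$-faithful motif has at least $\exp(m^2n/288)$ concepts.

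**Tables** Let $F$ be an $n\times n$ Hadamard matrix and let $g$ be a standard Gaussian vector in $\mathbb R^n$. Each of $\xi=\operatorname{sign}(g)$ and $\zeta=\operatorname{sign}(F^{\top}g)$ is uniform on $\{\pm1\}^n$. The arcsine formula for Gaussian signs gives
$$F_{kl}\,\mathbb E[\xi_k\zeta_l]=\frac2\pi\arcsin\frac1{\sqrt n}\ge\frac1{2\sqrt n}\qquad\text{for all }k,l.$$
The laws of $(\xi,\zeta)$ with both marginals uniform and $F_{kl}\mathbb E[\xi_k\zeta_l]\ge1/(2\sqrt n)$ for all $k,l$ therefore form a nonempty rational polytope. Choose a rational point of it, and write it as the uniform law on a finite multiset $\Omega$.

A *table* is an array $X=(\xi^{rj},\zeta^{rj})_{r,j\le m}\in\Omega^{m\times m}$. It has $mn$ *column views* $\big(j,k,(\xi^{rj}_k)_{r\le m}\big)$ and $mn$ *row views* $\big(r,l,(\zeta^{rj}_l)_{j\le m}\big)$. There are $mn2^m$ possible views of each kind, and each belongs to exactly a fraction $2^{-m}$ of the tables.

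**Lemma 6.** *Let $X$ be a uniform table and $A$ a uniform column view of $X$.*

*(i) If $B$ is an independently chosen uniform row view of $X$, then the law of $(A,B)$ is at distance at least $1/(4\sqrt n)$ from the product of its marginals.*

*(ii) Let $A-X-C-X'-B$ be a Markov chain in which $C$ takes at most $K$ values, $X'$ is a uniform table, and $B$ is a uniform row view of $X'$. Then $I(A;B)\le\ln K/(mn)^2$.*

*Proof.* (i) Multiply the $r$-th bit of $A$, the $j$-th bit of $B$, and $F_{kl}$. This $\pm1$-valued statistic has mean at least $1/(2\sqrt n)$. Under the product of the marginals its mean is zero.

(ii) The $mn$ vectors $\xi^{\cdot j}_k$ are independent. So whenever $A-X-Y$ is a Markov chain,
$$I(A;Y)=\frac1{mn}\sum_{j,k}I(\xi^{\cdot j}_k;Y)\le\frac{I(X;Y)}{mn}.$$
The same holds for row views. Hence
$$I(A;B)\le\frac{I(X;B)}{mn}\le\frac{I(C;B)}{mn}\le\frac{I(C;X')}{(mn)^2}\le\frac{\ln K}{(mn)^2}.\qquad∎$$

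**The graph** Reserve two labels, $\mathsf{in}$ and $\mathsf{out}$, and put $\ell=\lfloor L/2\rfloor-1\ge L/5$. Our assumptions give
$$mn2^m\le e^{2m}n\le e^2q^{L/20}\cdot\frac{q^{L/20}}{72^2}\le q^{L/10}\le(q-2)^\ell .$$
So the views of each kind can be given distinct code words of length $\ell$ over the other labels. Build a graph with layers $0,\dots,L$ as follows.

- Layer $0$ is the source. For each column view, a separate path spelling its code word leads from the source to a node of layer $\ell$.
- Layer $\ell+1$ consists of the tables. Each is joined to its column views by $\mathsf{in}$ edges.
- Layer $\ell+2$ consists of the row views. Each is joined to its tables by $\mathsf{out}$ edges.
- From each row view, a separate path leads to layer $L$ and spells its code word, padded with a fixed unreserved label if necessary.

Replace each node in layer $t$ by $D^t$ copies, and each edge by a complete bipartite graph with the same label. Below, $o(1)$ refers to $D\to\infty$ and does not depend on the partition.

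All nodes in a layer have the same number of neighbours in each adjacent layer. Consequently the law of the walk at any time is constant on each layer, and so is $\mu$. Outside layer $L$, each step goes forward with probability $1-o(1)$.

**Walks on the motif** Consider an $\varepsilon$-faithful motif with $K$ concepts. Its concepts may mix nodes from different layers, so we first control which edges it uses. We simulate a step from a concept $C$ by drawing a node from $\mu(\cdot\mid C)$ and taking one step in the graph.

Summing the equation $\mu=\frac1L\mathbf 1_{v_i}+\gamma\mu\sum_aM_a$ over each concept gives the corresponding equation for the motif, which has a unique solution. So $\mu(C)$ is also the discounted frequency of $C$ under the motif walk. It follows that every directed edge $e$ satisfies
$$\sum_{t\ge0}\gamma^t\Pr\nolimits_{\rm motif}[\text{step }t+1\text{ uses }e]=\sum_{t\ge0}\gamma^t\Pr\nolimits_{\rm graph}[\text{step }t+1\text{ uses }e].\tag{6}$$

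In the limit $D\to\infty$, the walk on the graph crosses $\mathsf{in}$ and $\mathsf{out}$ edges only at steps $\ell+1$ and $\ell+2$, both times forward. Let $N$ be the number of $\mathsf{in}$ edges. By dominated convergence, (6) has two consequences for the motif walk:

- Steps $\ell+1$ and $\ell+2$ use a backward $\mathsf{in}$ or $\mathsf{out}$ edge with probability $o(1)$.
- Step $\ell+1$ uses any given forward $\mathsf{in}$ edge with probability at most $b/N$, where $1\le b=1+o(1)$.

Let $\mathcal E$ be the event that step $\ell+1$ uses a forward $\mathsf{in}$ edge and step $\ell+2$ uses a forward $\mathsf{out}$ edge. Faithfulness and the first consequence give $\Pr[\mathcal E]\ge1-\varepsilon-o(1)$.

**A comparison law** Let $A'$ be the first $\ell$ labels of a walk and $B'$ its last $L-\ell-2$ labels. For a forward $\mathsf{in}$ edge $(u,v)$, the motif probability that $A'=\sigma$ and step $\ell+1$ uses $(u,v)$ does not depend on $v$. By the second consequence, it is at most $b\,G(\sigma|u)/N$ for some stochastic kernel $G$. Define a law $\Lambda$ for $(A',B')$ by the following experiment.

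1. Draw a uniform forward $\mathsf{in}$ edge $(u,v)$, and draw $A'\sim G(\cdot|u)$.
2. Let $C$ be the concept of $v$. Draw $v'$ uniformly from the nodes of $C$ in layer $\ell+1$.
3. Draw a uniform forward edge $(v',w)$. Generate $B'$ by running the motif from the concept of $w$.

Since $\mu$ and the degrees are constant on layer $\ell+1$, steps 2 and 3 describe the motif walk from $C$ conditioned on taking a forward $\mathsf{out}$ edge. Hence, pointwise,
$$\Pr\nolimits_{\rm motif}\big[(A',B')=\cdot\,,\ \mathcal E\big]\le b\,\Lambda(\cdot).$$
The motif law of $(A',B')$ is therefore within $1-\Pr[\mathcal E]/b\le\varepsilon+o(1)$ of $\Lambda$.

In the experiment, let $A,X,X',B$ be the views and tables of which $u,v,v',w$ are copies. The node $v$ is uniform on its layer, and hence so is $v'$. Because copies are joined completely, $A'-A-X-C-X'-B-B'$ is a Markov chain. By Lemma 6(ii), data processing and Pinsker's inequality, $\Lambda$ is within
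$$\chi=\frac{\sqrt{(\ln K)/2}}{mn}$$
of a product law.

**Counting the concepts** On the graph, the law of $(A',B')$ is within $o(1)$ of the law of the code words of the pair in Lemma 6(i). By faithfulness and the above, the latter law is within $2\varepsilon+\chi+o(1)$ of a product law. A law within $x$ of some product law is within $3x$ of the product of its own marginals. Lemma 6(i) now gives
$$\frac1{4\sqrt n}\le6\varepsilon+3\chi+o(1).$$
We have $6\varepsilon\le1/(12\sqrt n)$, and we fix $D$ so large that the last term is at most $1/(24\sqrt n)$. Then $\chi\ge1/(24\sqrt n)$, and so
$$\ln K\ge\frac{m^2n}{288}\ge\frac{1}{288\cdot40^2\cdot144^2}\cdot\frac{L^2\ln^2q}{\varepsilon^2}.\qquad∎$$
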